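# The Chvátal Rank of the Asymmetric Assignment and Traveling Salesman Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas found a class of facets common to the asymmetric assignment polytope and the asymmetric traveling salesman polytope, and observed that one round of Chvátal's procedure produces them. We determine, up to a constant factor, the number of rounds needed to produce all facets. On $n$ nodes, the standard linear relaxations of the asymmetric assignment problem and of the asymmetric and symmetric traveling salesman problems have Chvátal rank $\Theta(n^3)$. The best earlier lower bounds known to us are linear in $n$.

More precisely, for large $n$ and $\beta\ge 100\log_2 n$, the worst-case number of rounds needed to reach the integer optimum, over integer costs of absolute value at most $2^\beta$, is $\Theta(n\min\{\beta,n^2\})$. For an absolute constant $\delta>0$, the rank remains $\Theta(n^3)$ if one first adds every valid inequality with integer coefficients of absolute value at most $2^{\delta n^2}$.

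**Key words:** asymmetric assignment problem, traveling salesman polytope, Chvátal rank, cutting planes, Diophantine approximation.

## 1. Introduction

Take a set $N$ of $n\ge3$ nodes and a variable $x_{ij}\ge 0$ for each ordered pair of distinct nodes. Consider the constraints

$$\sum_j x_{ij}=\sum_j x_{ji}=1,\qquad i\in N,\tag{1}$$

$$x_{ij}+x_{ji}\le 1,\qquad i\ne j,\tag{2}$$

$$\sum(x_{ij}: i\in S,\ j\notin S)\ge 1,\qquad \emptyset\ne S\subsetneq N.\tag{3}$$

We study three relaxations.

- $Q$ is defined by (1) and (2). Its integer points are the *asymmetric assignments*, the covers of $N$ by disjoint directed cycles of length at least three. Their convex hull is the *asymmetric assignment polytope* $P$.
- $Q^*\subseteq Q$ is defined by (1) and (3). Its integer points are the directed tours, and their convex hull is $P^*$.
- $Q^\circ$ consists of the nonnegative vectors on the edges of the complete undirected graph that give every node degree 2 and every cut a value of at least 2. Its integer hull is the symmetric traveling salesman polytope $P^\circ$.

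The *Chvátal closure* of a rational polytope $R$ is

$$R'=\{x\in R:\ cx\le \lfloor \max_{z\in R}cz\rfloor \text{ for every integer vector } c\}.$$

Put $R^{(0)}=R$ and $R^{(t+1)}=(R^{(t)})'$. The closure is monotone under inclusion. It is a rational polytope with the same integer points as $R$, and

$$F'=F\cap R'\quad\text{for every face } F \text{ of } R\tag{4}$$

(Schrijver [1986], Section 23.1). The *rank* of $R$ is the least $t$ for which $R^{(t)}$ is the integer hull $R_I$. The rank of a valid inequality relative to $R$ is the least $t$ for which it holds on $R^{(t)}$.

We use two refinements. Let $\rho(R,\beta)$ be the least $t$ such that every integer cost vector with $\|c\|_\infty\le 2^\beta$ has the same minimum on $R^{(t)}$ as on $R_I$. Let $R[\gamma]$ be obtained by adding to $R$ all inequalities $cx\le c_0$ that are valid for $R_I$ and have $c$ integer with $\|c\|_\infty\le 2^\gamma$.

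Balas [1987] associated an inequality with each odd closed alternating trail. He showed that these *odd CAT inequalities* have rank 1 and, under mild size conditions, define facets of both $P$ and $P^*$. They give a partial description of $P$, and we ask how many further rounds a complete description takes. For each $R\in\{Q,Q^*,Q^\circ\}$ and large $n$, we prove

$$\operatorname{rank}R=\Theta(n^3),\qquad \rho(R,\beta)=\Theta(n\min\{\beta,n^2\})\quad\text{for }\beta\ge100\log_2 n.$$

The rank of $R[\delta n^2]$ is also $\Theta(n^3)$ for a small absolute constant $\delta$. So adding all odd CAT inequalities, or any other family with polynomially bounded coefficients, does not change the order of the rank. Moreover, some facet of $P$ has rank $\Omega(n^3)$ even relative to $Q^*$. The exclusion of 2-cycles alone therefore produces inequalities whose rank has the largest order possible for the traveling salesman problem.

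The lower bound comes from a point just outside $P$. Its violation must be halved $\Omega(n^2)$ times, and each halving takes $\Omega(n)$ rounds. The first factor reflects $\Theta(n^2)$ linear relations among arc coefficients, all placed on $O(n)$ nodes. The second reflects the fact that a single tour can test $\Theta(n)$ of these relations at once.

Section 2 introduces slot systems and embeds them in digraphs. Section 3 constructs the particular system we need, and Section 4 derives the lower bound. Section 5 proves the matching upper bound and assembles the main theorem. Section 6 compares the results and methods with earlier work.

## 2. Slot Systems and Their Digraphs

A *slot system* consists of Boolean variables, *slots*, *items*, and a set of *admissible* slot–item pairs. Each slot $\sigma$ carries a literal, whose value $\operatorname{lit}_\sigma(\xi)$ is $\xi_j$ or $1-\xi_j$ for some variable $j$. A *solution* gives truth values to the variables and places each item in an admissible slot with a true literal, with at most one item per slot.

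The solutions are the integer points $v=(\xi,y)$ of the polytope $\Lambda$ defined by

$$0\le\xi\le1,\qquad y\ge0,\qquad \sum_\sigma y_{\sigma w}=1\ \ \text{for all items }w,\qquad \sum_w y_{\sigma w}\le \operatorname{lit}_\sigma(\xi)\ \ \text{for all slots }\sigma.$$

Here $y$ is indexed by the admissible pairs. A clause can be imposed by adding one item, together with a private slot for each literal of the clause.

The *size* of the system is four times the number of variables, plus three times the number of slots, plus the number of items. Admissible pairs do not count toward the size.

We associate a digraph $G_0$ with the system. A variable that appears on $k$ slots gets a path with nodes numbered $0,\dots,3k+2$ and arcs in both directions. The nodes $1,4,\dots,3k+1$ are its *separators*. Its $l$-th slot $\sigma$ owns the nodes $3l-1$ and $3l$. These are the *tail* $t_\sigma$ and the *head* $h_\sigma$, in this order if the literal is positive and in the opposite order otherwise.

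Arrange the variables cyclically and give each one a *hub* node. There are arcs from each hub to both ends of its variable's path, and from both ends to the next hub. Each item $w$ is a node. An admissible pair $(\sigma,w)$ contributes an *entry arc* $(t_\sigma,w)$ and a *return arc* $(w,h_\sigma)$. The number of nodes equals the size of the system, and any larger number is obtained by stretching one hub into a directed path.

Each truth assignment $\xi$ defines a directed cycle through all nodes other than items. It traverses the paths of true variables in increasing order and those of false variables in decreasing order. Its incidence vector is an affine function $x^0(\xi)$, with value $\operatorname{lit}_\sigma(\xi)$ on the arc $(t_\sigma,h_\sigma)$.

Obtain $\Psi(\xi,y)$ from $x^0(\xi)$ by rerouting, for each admissible pair, the amount $y_{\sigma w}$ from $(t_\sigma,h_\sigma)$ to the path $t_\sigma,w,h_\sigma$. Arcs outside $G_0$ get the value 0. The map $\Psi$ is affine and has integer coefficients.

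**Proposition 2.1.**

(a) $\Psi(\Lambda)\subseteq Q^*$. In particular, $\Psi$ sends solutions to tours.

(b) For every asymmetric assignment $x$ contained in $G_0$, there is a solution $(\xi,y)$ with $y_{\sigma w}=x_{t_\sigma w}$ for all admissible pairs.

*Proof.* (a) Nonnegativity and (1) follow from the constraints of $\Lambda$. To check (3), first suppose that both $S$ and its complement contain a node that is not an item. The vector $x^0(\xi)$ is a convex combination of cycles through all such nodes, so it sends at least one unit out of $S$. Rerouting does not decrease this amount. In the remaining case, $S$ or its complement consists of items. No arc joins two items, so (3) follows from (1).

(b) A separator has only two neighbors, and $x$ has no 2-cycle. Hence $x$ passes through each separator in one of the two directions of its path.

Let $s,t_\sigma,h_\sigma,s'$ be consecutive on a path, with $s$ and $s'$ separators. If $x$ used both $(s,t_\sigma)$ and $(s',h_\sigma)$, then both possible successors of $h_\sigma$ would already have a predecessor. If $x$ used both $(t_\sigma,s)$ and $(h_\sigma,s')$, then both possible predecessors of $t_\sigma$ would already have a successor. So all separators of a variable are passed in the same direction, and this defines $\xi$.

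If the literal of $\sigma$ is false, then $x$ uses $(t_\sigma,s)$ and hence no entry arc of $\sigma$. Every item is entered by exactly one entry arc, and every tail is left by at most one. ∎

To treat the symmetric problem, replace each node $i$ of $G_0$ by an undirected path from $i^-$ to $i^+$ with at least one interior node. Replace each arc $(i,j)$ by the edge $i^+j^-$. The resulting graph $G_0^\circ$ can be given any number of nodes that is at least three times that of $G_0$. For $x$ supported on $G_0$, let $x^\circ$ be 1 on the new paths, $x_{ij}$ on $i^+j^-$, and 0 elsewhere.

**Proposition 2.2.** If $x\in Q^*$ is supported on $G_0$, then $x^\circ\in Q^\circ$. Every Hamilton cycle of $G_0^\circ$ equals $x^\circ$ for some tour $x$ in $G_0$.

*Proof.* All degrees equal 2. A cut that contains two or more path edges has value at least 2. A cut that contains none has value at least 2 by (3), applied in both directions.

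Suppose the cut of a set $S$ contains exactly one path edge. Then the numbers of plus nodes and minus nodes in $S$ differ by one. Each such node carries one unit on the edges $i^+j^-$, so at least one further unit leaves $S$.

For the last assertion, a Hamilton cycle contains all path edges, because interior nodes have degree 2. Its other edges join plus nodes to minus nodes, so it can be oriented to run from $i^-$ to $i^+$ for every $i$. ∎

## 3. A Slot System That Encodes Repeated Doubling

Throughout this section, $m\ge16$ is a power of 4 and $L=m/4$. The integer $T\ge16$ divides $mL$, and

$$\Gamma:=2^{T/4-1}\ge m .$$

Gabber and Galil [1981] give, for every perfect square $m$, four permutations of $\{1,\dots,m\}$ with the following property. For every $S$ with $|S|\le m/2$, the images of $S$ contain at least $\gamma_0|S|$ elements outside $S$, where $\gamma_0>0$ is absolute. Repeating each permutation $\lceil1/\gamma_0\rceil$ times gives $\pi_2,\dots,\pi_D$, with $D$ an absolute constant, such that

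$$\sum_{r=2}^D|\pi_r(S)\setminus S|\ge |S|\qquad\text{whenever } |S|\le m/2.\tag{5}$$

Let $\pi_0$ be the identity, and let $\pi_1$ be the cyclic shift $i\mapsto i+1$.

**Proposition 3.1.** If $U_1,\dots,U_m$ are integers and $\lambda$ is an integer median of them, then

$$\sum_i|U_i-\lambda|\le\sum_{r=2}^D\sum_i|U_{\pi_r(i)}-U_i|.$$

*Proof.* The left side is the total size of the sets $\{i:U_i\ge k\}$ for integers $k>\lambda$ and $\{i:U_i\le k\}$ for integers $k<\lambda$. Each has at most $m/2$ elements, so (5) applies to it. For fixed $r$ and $i$, at most $|U_{\pi_r(i)}-U_i|$ of these sets contain $i$ but not $\pi_r(i)$. ∎

Write $\langle\alpha\rangle$ for the distance from $\alpha$ to the nearest integer.

**Proposition 3.2.** There are numbers $\theta_t\in[0,1)$, periodic in $t$ with period $T$, such that $(2^T-1)\theta_t$ is an integer, $b_t:=2\theta_t-\theta_{t+1}\in\{0,1\}$, and

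$$\sum_{t=0}^{T-1}\langle\lambda\theta_t\rangle\ge T/64\qquad\text{for all integers }\lambda\text{ with }0<|\lambda|\le 2\Gamma.\tag{6}$$

*Proof.* Put $M=2^T-1$. Let $\theta_t$ be the fractional part of $2^tk/M$, for a residue $k$ to be chosen. Only (6) needs an argument.

Call a residue $j$ modulo $M$ *poor* if $\sum_{t<T}\langle 2^tj/M\rangle<T/64$. The binary expansion of $j/M$ repeats the $T$-bit word of $j$. Whenever digits $t+1$ and $t+2$ differ, $\langle2^tj/M\rangle\ge1/4$. A poor word therefore has fewer than $T/16$ changes of digit. By the entropy bound, the number of poor residues is at most

$$2\sum_{i\le T/16}\binom Ti\le 2^{1+0.34T}.$$

For $\lambda>0$, multiplication by $\lambda$ modulo $M$ is at most $\lambda$-to-one. So the number of $k$ for which $\lambda k$ is poor for some $1\le\lambda\le2^{T/4}$ is at most $2^{T/2}\cdot2^{1+0.34T}<M$. Any other $k$ satisfies (6). ∎

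### Registers and scenarios

Choose $2L+3$ distinct integers in $\{1,\dots,m-1\}$. Call them *registers* and name them

$$o,\quad u,\quad p_0,\dots,p_L,\quad q_0,\dots,q_{L-1}.$$

For $i=1,\dots,m$ define

$$\operatorname{val}(o,i)=0,\quad \operatorname{val}(u,i)=1,\quad \operatorname{val}(p_l,i)=\theta_{iL+l},\quad \operatorname{val}(q_l,i)=2\theta_{iL+l}.$$

Put $\operatorname{val}(s,i)=0$ if the integer $s$ is not a register. All values lie in $[0,2]$.

A *scenario* is a tuple $\omega=(r;s_1,s_2,s_3)$, where $0\le r\le D$ and the $s_k$ are registers. It *holds at* $i$ if

$$\operatorname{val}(s_1,i)+\operatorname{val}(s_2,i)=\operatorname{val}(s_3,\pi_r(i)).$$

The following scenarios are called *tests*.

- **(A)** $(0;p_l,p_l,q_l)$, for $0\le l<L$.
- **(B)** $(0;p_{l+1},o,q_l)$ and $(0;p_{l+1},u,q_l)$, for $0\le l<L$.
- **(C)** $(1;p_L,o,p_0)$.
- **(D)** $(r;u,o,u)$, for $2\le r\le D$, each counted $L$ times.

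Tests of types (A), (C) and (D) hold at every $i$. The first test in (B) holds at $i$ when $b_{iL+l}=0$, and the second when $b_{iL+l}=1$.

Form a list $\Omega$, with repetitions, to which each test $(r;s_1,s_2,s_3)$ contributes itself and five companions:

$$(r;o,o,o),\quad(0;s_1,o,s_1),\quad(0;o,s_2,s_2),\quad(0;o,o,o),\quad(0;o,o,o).$$

The companions hold at every $i$. The length $K$ of the list is at most $6(D+3)L$.

### The slot system

The *data variables* are $e_i$ and $f_i$, for $1\le i\le m$. The *control variables* are $z^k_j$ for $k=1,2,3$ and $1\le j\le m$, $\mu_r$ for $0\le r\le D$, and $\tau_\omega$ for each distinct $\omega$ in $\Omega$.

There are three *layers*. Layer $k$ has $2m$ items, called its *columns* and numbered $1,\dots,2m$. It has two kinds of slots.

- For each $i\le m$ there are two *row slots*, $(k,i,1)$ and $(k,i,0)$, admissible for all columns of the layer. Their literals are $e_i$ and $\neg e_i$ if $k\le2$, and $f_i$ and $\neg f_i$ if $k=3$.
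- For each $j\le m$ there is a slot with literal $z^k_j$, admissible only for column $j$, and a slot with literal $\neg z^k_j$, admissible only for column $m+j$.

We impose the following clauses, each through an item with private slots.

1. $z^k_{j+1}\Rightarrow z^k_j$, for all $k$ and $j<m$.
2. $\neg\mu_r\vee\neg e_i\vee f_{\pi_r(i)}$ and $\neg\mu_r\vee e_i\vee\neg f_{\pi_r(i)}$, for all $r$ and $i$.
3. $\tau_\omega\Rightarrow\mu_r$, $\ \tau_\omega\Rightarrow z^k_{s_k}$ and $\tau_\omega\Rightarrow\neg z^k_{s_k+1}$, for all $\omega=(r;s_1,s_2,s_3)$ in $\Omega$ and all $k$.
4. The *master clause* $\bigvee_\omega\tau_\omega$.

The size of this system is at most $C_1m$ for an absolute constant $C_1$.

The scenario *of* a solution is the $\omega$ whose slot receives the master item. Let it be $(r;s_1,s_2,s_3)$. The clauses force $f_{\pi_r(i)}=e_i$, and they force $z^k_j=1$ exactly for $j\le s_k$. Each layer has $2m$ columns and $2m$ slots with true literals, so all these slots are filled. Consequently:

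$$\text{the } m \text{ true row slots of layer } k \text{ receive exactly the columns } s_k+1,\dots,s_k+m.\tag{7}$$

For $\omega\in\Omega$ and $e\in\{0,1\}^m$, define a solution $v(\omega,e)$ as follows. Among the variables $\tau$ and $\mu$, only $\tau_\omega$ and $\mu_r$ are true. The variables $z$ and $f$ take their forced values. In layer $k$, the true slot of row $i$ receives column $i+s_k$, and the remaining columns go to the slots of the variables $z^k_j$.

A clause with a true control literal is placed in the slot of the first such literal. The only other clauses are those of type 2 with the given $r$. Each of them has exactly one true literal, which fixes its placement.

Let $g^k_{s,i}$ be the vector with entry $+1$ at the pair formed by slot $(k,i,1)$ and column $i+s$, entry $-1$ at the pair formed by slot $(k,i,0)$ and the same column, and 0 elsewhere. Then

$$v(\omega,e)=v(\omega,0)+\sum_i e_i\Delta_{\omega,i},\qquad \Delta_{\omega,i}=\varphi_{r,i}+g^1_{s_1,i}+g^2_{s_2,i}+g^3_{s_3,\pi_r(i)}.\tag{8}$$

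The vector $\varphi_{r,i}$ records the changes in $e_i$, in $f_{\pi_r(i)}$, and in the placement of two clauses of type 2. It depends only on $r$ and $i$. We use (8) to define $v(\omega,e)\in\Lambda_I$ for all $e\in[0,1]^m$.

Put $d_{s,i}=g^3_{s,i}-g^3_{o,i}$. For every test $\omega=(r;s_1,s_2,s_3)$, equation (8) gives

$$d_{s_3,\pi_r(i)}-d_{s_1,i}-d_{s_2,i}=\Delta_{\omega,i}-\Delta_{(r;o,o,o),i}-\Delta_{(0;s_1,o,s_1),i}-\Delta_{(0;o,s_2,s_2),i}+2\Delta_{(0;o,o,o),i}.\tag{9}$$

### A valid inequality and a ray that violates it

Define a coefficient vector $a$. The pair formed by row slot $(k,i,b)$ and column $j$ gets the coefficient

$$-2m(j-i)^2+\begin{cases}-\,b\operatorname{val}(j-i,i)&\text{if }k=1,2,\\ +\,b\operatorname{val}(j-i,i)&\text{if }k=3.\end{cases}$$

Let $A_\omega$ be the maximum, over $e\in\{0,1\}^m$, of the total of these coefficients on $v(\omega,e)$. The pair formed by the master item and its slot for $\tau_\omega$ gets the coefficient $-A_\omega$. All other coefficients are 0.

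The vector $(2^T-1)a$ is integer, and $\|a\|_\infty\le27m^4$. By (8), $a\Delta_{\omega,i}=0$ if and only if $\omega$ holds at $i$.

Let $\bar e^{\,\omega}_i$ be $1$, $0$ or $\frac12$ according as $a\Delta_{\omega,i}$ is positive, negative or zero. Define

$$\bar v=\frac1K\sum_{\omega\in\Omega}v(\omega,\bar e^{\,\omega})\in\Lambda_I,\qquad d=d_{u,1}.$$

**Proposition 3.3.** Every solution satisfies $av\le0$. Moreover, $a\bar v=0$, $ad=1$, and $\bar v+\varepsilon d\in\Lambda$ for $0\le\varepsilon\le1/(2K)$.

*Proof.* Let $v$ have scenario $\omega$ and data $e$, and let row $i$ of layer $k$ receive column $j_i$. By (7), $\sum_i(j_i-i)=ms_k$. Hence

$$\sum_i(j_i-i)^2=ms_k^2+\sum_i(j_i-i-s_k)^2.$$

A placement other than $j_i=i+s_k$ thus loses at least $2m$ in the quadratic terms. It gains at most $2m$ in the terms involving $\operatorname{val}$. So $av\le av(\omega,e)\le0$.

The vector $\bar e^{\,\omega}$ maximizes $av(\omega,e)$, and the maximum is 0. This gives $a\bar v=0$. Also, $ad=\operatorname{val}(u,1)-\operatorname{val}(o,1)=1$.

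The vector $d$ has four nonzero entries, each $\pm1$, and its sum at every slot and every item is zero. The scenarios $(0;u,o,u)$ and $(0;o,o,o)$ occur in $\Omega$ and hold at every $i$. So $\bar v$ is at least $1/(2K)$ in each of these four coordinates, which proves the last assertion. ∎

The ray $\bar v+\varepsilon d$ thus leaves $\Lambda_I$ at $\bar v$. The next result shows that a valid integer inequality with $0<cd\le\Gamma$ is never close to tight there. Put

$$h(c)=\max_{v\in\Lambda_I}cv-c\bar v,\qquad \kappa=\frac1{768(D+3)}.$$

**Proposition 3.4.** Every integer vector $c$ with $0<cd\le\Gamma$ satisfies $h(c)\ge\kappa\min\{cd,m\}$.

*Proof.* For each $\omega$, round the entries $\frac12$ of $\bar e^{\,\omega}$ in the direction favored by $c$. Averaging over $\Omega$ gives

$$h(c)\ge\frac1{2K}\sum_{\omega\in\Omega}\ \sum_{i:\ \omega\text{ holds at }i}|c\Delta_{\omega,i}|.\tag{10}$$

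The numbers $W(s,i)=c\,d_{s,i}$ are integers, and $W(o,i)=0$. The *error* of the test $(r;s_1,s_2,s_3)$ at $i$ is

$$|W(s_3,\pi_r(i))-W(s_1,i)-W(s_2,i)|.$$

Let $V$ be the sum of the errors over all tests, counted with multiplicity, and all $i$ at which they hold. Since companions hold everywhere, (9) and (10) yield

$$V\le 2Kh(c)\le12(D+3)L\,h(c).\tag{11}$$

Let $\lambda$ be an integer median of $W(u,1),\dots,W(u,m)$. Let $V_D$ be the part of $V$ that comes from tests of type (D). By Proposition 3.1,

$$L\sum_i|W(u,i)-\lambda|\le V_D,\qquad\text{and in particular}\qquad |cd-\lambda|\le V/L.\tag{12}$$

Write each residue $t$ modulo $mL$ as $iL+l$, with $1\le i\le m$ and $0\le l<L$. Put $Z_t=W(p_l,i)$. Then

$$\begin{aligned}2Z_t-Z_{t+1}-b_t\lambda={}&[2W(p_l,i)-W(q_l,i)]\\&+[W(q_l,i)-W(p_{l+1},i)-b_tW(u,i)]\\&+[W(p_{l+1},i)-Z_{t+1}]\\&+b_t[W(u,i)-\lambda].\end{aligned}$$

Up to sign, the first bracket is an error of type (A), and the second is the error of the test of type (B) that holds at $i$. The third vanishes unless $l=L-1$, in which case it is an error of type (C). Summing over $t$ and using (12) for the last term, we obtain

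$$\sum_t|2Z_t-Z_{t+1}-b_t\lambda|\le V.$$

Put $E_t=Z_t-\lambda\theta_t$, so that $2E_t-E_{t+1}=2Z_t-Z_{t+1}-b_t\lambda$. The $Z_t$ are integers and the index $t$ is cyclic. Therefore

$$\sum_{t\bmod mL}\langle\lambda\theta_t\rangle\le\sum_t|E_t|=\sum_t\bigl(2|E_t|-|E_{t+1}|\bigr)\le V.\tag{13}$$

If $V\ge mL/64$, then (11) gives $h(c)\ge\kappa m$. Otherwise (12) gives $|\lambda|\le\Gamma+m\le2\Gamma$. If $\lambda$ were nonzero, (6) would make the left side of (13) at least $mL/64$, a contradiction. So $\lambda=0$, and (11) and (12) give $cd\le V/L\le12(D+3)h(c)$. ∎

## 4. The Lower Bound

We first convert Proposition 3.4 into a bound on the progress made in one round. The argument follows a method of Rothvoß and Sanità [2017].

**Proposition 4.1.** Let $\Pi$ be a polytope with integer vertices, let $\bar x\in\Pi$, and let $\bar d$ be a vector such that

$$\max_{x\in\Pi}cx-c\bar x\ge\kappa\min\{c\bar d,m\}\qquad\text{for all integer }c\text{ with }0<c\bar d\le\Gamma.\tag{14}$$

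Let $R$ be a rational polytope containing $\Pi$ and $\bar x+\varepsilon_0\bar d$, where $0<\varepsilon_0\le\kappa$. Put $\varepsilon_t=\varepsilon_0(1+\frac1{\kappa m})^{-t}$. Then

$$\bar x+\varepsilon_t\bar d\in R^{(t)}\qquad\text{for }0\le t\le\kappa m\ln\frac{\varepsilon_0\Gamma}{\kappa m}.$$

*Proof.* In this range, $\varepsilon_t\ge\kappa m/\Gamma$. Write $x_t=\bar x+\varepsilon_t\bar d$ and assume that $x_{t-1}\in R^{(t-1)}$. Let $c$ be an integer vector with maximum $M$ on $R^{(t-1)}$. The vertices of $\Pi$ are integer points of $R^{(t-1)}$, so $\max_\Pi cx\le\lfloor M\rfloor$. We show that $cx_t\le\lfloor M\rfloor$.

If $c\bar d\le0$, then $cx_t\le c\bar x\le\lfloor M\rfloor$.

If $\varepsilon_t\,c\bar d\ge\kappa m$, then $cx_{t-1}-cx_t=\varepsilon_t\,c\bar d/(\kappa m)\ge1$, so $cx_t\le M-1$.

In the remaining case, $0<c\bar d<\kappa m/\varepsilon_t\le\Gamma$ and $\varepsilon_t\,c\bar d\le\kappa\min\{c\bar d,m\}$. By (14), $cx_t\le\max_\Pi cx$.

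Finally, $x_t\in R^{(t-1)}$ by convexity. Hence $x_t\in R^{(t)}$. ∎

**Theorem 4.2.** There are absolute constants $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\beta\ge100\log_2n$ and $B=\min\{\beta,n^2\}$.

(a) Some integer cost vector $c^0$ with $\|c^0\|_\infty\le2^\beta$ has minimum 0 on both $P$ and $P^*$, but has a negative minimum on $(Q^*[\delta B])^{(t)}$ for every $t\le\delta nB$.

(b) Some integer cost vector with the same bound has minimum 0 on $P^\circ$, but has a negative minimum on $(Q^\circ[\delta B])^{(t)}$ for every $t\le\delta nB$.

*Proof.* Let $m$ be the largest power of 4 with $3C_1m\le n$. Let $T$ be the largest power of 2 with $T\le\min\{\beta/2,mL\}$. Then $m=\Theta(n)$, $T=\Theta(B)$, and $T$ divides $mL$. For large $n$ we have $T\ge20\log_2m$, so $\Gamma\ge m^4$ and Section 3 applies.

Put $\varepsilon_0=\Gamma^{-1/2}$. For large $n$,

$$\varepsilon_0\le m^{-2}\le\min\{\kappa,1/(2K)\},\qquad\kappa m\ge8.$$

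(a) Build $G_0$ on exactly $n$ nodes. Let $\Pi=\Psi(\Lambda_I)\subseteq P^*$ and $\bar x=\Psi(\bar v)$, and let $\bar d$ be the image of $d$ under the linear part of $\Psi$. An integer functional on the arcs pulls back under $\Psi$ to an integer functional on $(\xi,y)$, plus a constant. So Proposition 3.4 gives (14). The slot sums of $d$ vanish, so $\bar d$ is supported on four entry arcs and four return arcs, and $\|\bar d\|_1=8$.

By Propositions 2.1 and 3.3, the point $x_0=\bar x+\varepsilon_0\bar d$ lies in $Q^*$. Let $cx\le c_0$ be valid for $P^*$, with $c$ integer and $\|c\|_\infty\le\Gamma^{1/2}$. If $c\bar d\le0$, then $x_0$ satisfies this inequality. Otherwise $0<c\bar d\le8\Gamma^{1/2}\le\Gamma$, and

$$\varepsilon_0\,c\bar d\le\min\{\kappa\,c\bar d,\,8\}\le\kappa\min\{c\bar d,m\}.$$

Then $x_0$ satisfies the inequality by (14). Since $\log_2\Gamma=\Theta(B)$, it follows that $x_0\in Q^*[\delta B]$ when $\delta$ is small enough.

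We have $\varepsilon_0\Gamma/(\kappa m)\ge\Gamma^{1/4}$. Proposition 4.1 therefore gives

$$\bar x+\varepsilon_t\bar d\in(Q^*[\delta B])^{(t)}\qquad\text{for all }t\le\tfrac14\kappa m\ln\Gamma.$$

For small $\delta$, this range includes every $t\le\delta nB$.

It remains to define the costs. Give the entry arc of $(\sigma,w)$ the cost $-(2^T-1)a_{\sigma w}$, and give the other arcs of $G_0$ the cost 0. These costs have absolute value at most $M_0=27m^42^T$. Give every arc outside $G_0$ the cost $nM_0$. Since $T\le\beta/2$ and $2^{\beta/2}\ge n^{50}$, we have $nM_0\le2^\beta$.

An asymmetric assignment that uses an arc outside $G_0$ has positive cost. One contained in $G_0$ has nonnegative cost, by Propositions 2.1(b) and 3.3. The point $\bar x\in P^*$ has cost 0, so both integer minima are 0. The point $\bar x+\varepsilon_t\bar d$ has cost $-(2^T-1)\varepsilon_t<0$.

(b) Build $G_0$ on at most $n/3$ nodes and $G_0^\circ$ on exactly $n$ nodes. Replace $\Psi$ by the map $v\mapsto\Psi(v)^\circ$. This map is affine with integer coefficients, and the image of $d$ again has $\ell_1$-norm 8. By Proposition 2.2, it sends $\Lambda$ into $Q^\circ$.

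Give each edge $i^+j^-$ the cost of the arc $(i,j)$, give the path edges the cost 0, and give edges outside $G_0^\circ$ the cost $nM_0$. By Proposition 2.2, every Hamilton cycle has nonnegative cost. The rest of the proof of (a) applies unchanged. ∎

**Remark 4.3.** The costs can be taken positive and subject to the triangle inequality. Adding $3nM_0$ to each of them puts them in $[2nM_0,4nM_0]$, which still respects the bound $2^\beta$. By the degree equations, the objective changes only by a constant.

## 5. The Upper Bound and the Main Theorem

For the upper bound we approach a given integer vector through a sequence of rounded multiples. Each step costs a number of rounds governed by its rounding error. By choosing the multipliers well, we keep the sum of the errors linear in the dimension, however large the vector is.

Let $a\in\mathbb Z^\nu$ be nonzero, and let $\ell$ be the least integer with $3^\ell>2\|a\|_\infty$. For $k=1,\dots,\ell$, choose

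$$\alpha_k\in I_k:=[3^{k-1-\ell},\,3^{k-\ell}]\quad\text{and}\quad c_k\in\mathbb Z^\nu$$

so as to minimize $\eta_k=\|\alpha_ka-c_k\|_\infty$. For $k=\ell$ take $\alpha_\ell=1$ and $c_\ell=a$. Also put $\alpha_0=3^{-\ell}$, $c_0=0$ and $\eta_0=\|\alpha_0a\|_\infty$. Then $\eta_k\le\frac12$ for all $k$, $\eta_\ell=0$, and $\alpha_k\le9\alpha_{k-1}$.

**Proposition 5.1.** $\displaystyle\sum_{k=0}^\ell\eta_k\le\tfrac12\min\{\ell,\,6\nu+1\}$.

*Proof.* The bound $\ell/2$ is immediate. For the other bound, fix an integer $q\ge2$ and let $J=\{k\ge1:\eta_k\ge1/q\}$. For $S\subseteq J$ put

$$\alpha(S)=\sum_{k\in S}2\cdot3^{k-1-\ell}.$$

Let $S\ne S'$, and let $k$ be the largest element of their symmetric difference. The terms with smaller index add up to less than $3^{k-1-\ell}$, so $|\alpha(S)-\alpha(S')|\in I_k$. Hence $(\alpha(S)-\alpha(S'))a$ has $\ell_\infty$-distance at least $1/q$ from $\mathbb Z^\nu$.

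Divide $[0,1)^\nu$ into $q^\nu$ half-open boxes of side $1/q$. The fractional parts of the $2^{|J|}$ vectors $\alpha(S)a$ lie in different boxes. Thus $|J|\le\nu\log_2q$.

In particular, for each $j\ge1$, at most $(j+1)\nu$ indices $k\ge1$ satisfy $2^{-j-1}<\eta_k\le2^{-j}$. Therefore $\sum_{k\ge1}\eta_k\le\nu\sum_{j\ge1}(j+1)2^{-j}=3\nu$. ∎

**Theorem 5.2.** Let $R\subseteq[0,1]^\nu$ be a rational polytope that contains an integer point and satisfies $\sum_jx_j\le n$, where $n$ is a positive integer. With $a$ and $\ell$ as above, $ax$ has the same maximum on $R^{(t)}$ as on $R_I$ whenever

$$t\ge4\ell+20n\min\{\ell,\,6\nu+1\}+2n+2.$$

*Proof.* Say that a polytope $F$ *meets* the pair $(c,g)$ if for every $x\in F$ there is an integer point $z\in F$ with $cx\le cz+g$. This property passes from $F$ to $F'$, and the empty set meets every pair.

Put $G_k=\lceil18n\eta_{k-1}+2n\eta_k\rceil$. Form a sequence of pairs, numbered from 0. It begins with $(c_0,0)$ and continues, for $k=1,\dots,\ell$ in turn, with

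$$(c_k,G_k),\ (c_k,G_k-1),\ \dots,\ (c_k,0).$$

For a set $S$ of coordinates, let $R^t_S=\{x\in R^{(t)}:x_i=1\text{ for all }i\in S\}$. This is a face of $R^{(t)}$, so $(R^t_S)'=R^{t+1}_S$ by (4). We use the following observation.

$(*)$ *Let $F$ be a face of $R^t_S$ that has no integer point and is disjoint from $R^t_{S\cup\{i\}}$ for all $i\notin S$. Then $F\cap R^{t+1}_S=\emptyset$.*

Indeed, for $i\notin S$ we have $x_i<1$ on $F$, and hence $x_i=0$ on $F'$. The only possible point of $F'$ is then an integer point, so $F'$ is empty. Now apply (4).

We claim that for $|S|\le n+1$, the polytope $R^t_S$ meets pair number $j$ whenever

$$t\ge2(j+n+1-|S|).$$

The proof is by induction on $j+n+1-|S|$. If $|S|=n+1$, the polytope is empty. For $|S|\le n$ there are three cases.

*Case 1: $j=0$.* We must show that $R^t_S$ is empty if it has no integer point. In that event no $R^{t-2}_{S\cup\{i\}}$ with $i\notin S$ has an integer point, so all of them are empty by induction. Apply $(*)$ to $F=R^{t-2}_S$.

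*Case 2: pair $j$ is $(c_k,G_k)$.* By induction, $R^t_S$ meets $(c_{k-1},0)$. Given $x\in R^t_S$, choose an integer point $z\in R^t_S$ with $c_{k-1}(x-z)\le0$. Since $\|x-z\|_1\le2n$, we have $\alpha_{k-1}a(x-z)\le2n\eta_{k-1}$. Hence

$$c_k(x-z)\le\alpha_ka(x-z)+2n\eta_k\le18n\eta_{k-1}+2n\eta_k\le G_k.$$

*Case 3: pair $j$ is $(c_k,g)$ with $g<G_k$.* By induction, $R^{t-2}_S$ meets $(c_k,g+1)$, and each $R^{t-2}_{S\cup\{i\}}$ with $i\notin S$ meets $(c_k,g)$. We may assume that $R^{t-2}_S$ is nonempty. It then has integer points. Let $M$ be the maximum of $c_kx$ over them.

The inequality $c_kx\le M+g+1$ holds on $R^{t-2}_S$, and the face on which it is tight satisfies the hypotheses of $(*)$. So the inequality is strict on $R^{t-1}_S$. One more round gives $c_kx\le M+g$ on $R^t_S$.

This proves the claim. The last pair is $(a,0)$, and its number is

$$\sum_{k=1}^\ell(G_k+1)\le2\ell+20n\sum_{k=0}^\ell\eta_k.$$

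Taking $S=\emptyset$ and applying Proposition 5.1 completes the proof. ∎

**Theorem 5.3.** There are absolute constants $\delta>0$ and $n_0$ such that the following hold for $n\ge n_0$ and each $R\in\{Q,Q^*,Q^\circ\}$, with absolute implied constants.

(a) Both $R$ and $R[\delta n^2]$ have Chvátal rank $\Theta(n^3)$.

(b) For every $\beta\ge100\log_2n$, we have $\rho(R,\beta)=\Theta(n\min\{\beta,n^2\})$.

*Proof.* The lower bounds follow from Theorem 4.2 and monotonicity of the closure, because $R\supseteq R[\gamma]$ and $Q[\gamma]\supseteq Q^*[\gamma]$. For (a), take $\beta=n^2$.

Each polytope in the statement lies in $[0,1]^\nu$ with $\nu\le n^2$, and its points have coordinate sum $n$. By Cramer's rule, a 0–1 polytope in $\mathbb R^\nu$ can be described by inequalities with integer coefficients of absolute value at most $\nu!$. For these inequalities $\ell=O(n^2\log n)$, so Theorem 5.2 bounds the rank by $O(n^3)$.

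For a vector with entries of absolute value at most $2^\beta$, we have $\ell\le\beta+2$, and Theorem 5.2 gives $O(n\beta)$ rounds. Together with the bound on the rank, this is the upper bound in (b). ∎

**Corollary 5.4.** For large $n$, some facet-defining inequality of $P$ has rank $\Theta(n^3)$ relative to both $Q$ and $Q^*$. Some facet-defining inequality of $P^*$ has rank $\Theta(n^3)$ relative to $Q^*$.

*Proof.* Theorem 4.2 with $\beta=n^2$ gives a point of $(Q^*)^{(t)}$ outside $P$, for $t=\lfloor\delta n^3\rfloor$. This point satisfies (1), which defines the affine hull of both $P$ and $P^*$ (Grötschel and Padberg [1985], Balas [1987]). It therefore violates a facet-defining inequality of each. The upper bounds follow from Theorem 5.3. ∎

**Remark 5.5.** Replacing the equations (1) by "$\le$" in the definition of $Q$ gives the relaxation for asymmetric partial assignments studied by Balas. Its rank is also $\Theta(n^3)$. The lower bound follows from (4), since $Q$ is one of its faces, and the upper bound follows from Theorem 5.2.

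## 6. Relation to Earlier Work

The rounding hierarchy is due to Chvátal [1973]. Several classical families of traveling salesman facets have small rank. The odd CAT inequalities have rank 1 (Balas [1987]), and the ladder inequalities have rank 2 (Boyd, Cunningham, Queyranne and Wang [1995]).

Chvátal, Cook and Hartmann [1989] proved that the ranks of the asymmetric and symmetric traveling salesman relaxations are unbounded. Their lower bound in the symmetric case is $\lfloor n/8\rfloor$. We know of no published superlinear lower bound for any of our three relaxations. For the Lovász–Schrijver matrix cuts, Cook and Dash [2001] showed that the rank of $Q^\circ$ is linear in $n$. Theorem 5.3 shows that Chvátal's procedure needs more rounds by a factor of order $n^2$.

For arbitrary polytopes in $[0,1]^\nu$, Bockmayr, Eisenbrand, Hartmann and Schulz [1999] gave the first polynomial bound on the rank. Eisenbrand and Schulz [2003] improved it to $O(\nu^2\log\nu)$, which is $O(n^4\log n)$ here. The proof of Theorem 5.2 uses their plan of scaling the objective while inducting over faces. We induct only on variables fixed to 1, and we choose the best multiplier at each scale. The pigeonhole argument of Proposition 5.1, in the manner of Dirichlet, then removes the logarithm.

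The closest precedent for the lower bound is the work of Rothvoß and Sanità [2017]. They constructed polytopes of rank $\Omega(\nu^2)$ in the cube by adjoining a fractional point to a knapsack-type integer hull. Two ideas are taken from their paper: following a point along a ray, and using a normal vector that has no good simultaneous Diophantine approximation.

In their setting the polytope can be designed around the normal vector. Here the polytope is prescribed, and a suitable supporting hyperplane has to be found in it. Embeddings of arbitrary 0–1 polytopes as traveling salesman faces, such as that of Billera and Sarangarajan [1996], spend at least one node per coordinate. Section 3 instead uses $\Theta(n^2)$ coordinates on $O(n)$ nodes, while allowing $\Theta(n)$ of them to vary independently within one scenario.

The digraph of Section 2 adapts the textbook reduction from satisfiability to directed Hamilton paths (see Sipser [1997]) so that many items may compete for one slot. The passage to undirected graphs is the node splitting of Karp [1972]. The use of expanders to keep many copies of a quantity consistent goes back to Papadimitriou and Yannakakis [1991].

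## 7. Conclusion

The standard relaxations of the asymmetric assignment problem and of both traveling salesman problems need $\Theta(n^3)$ rounds of Chvátal's procedure. From logarithmic precision onward, the worst-case number of rounds grows by order $n$ per bit of the costs, and it levels off at order $n^2$ bits. No family of inequalities with coefficients of size $2^{o(n^2)}$ reduces the order of the rank.

These results count rounds, or equivalently the depth of cutting-plane derivations. They do not determine how many individual cuts such a derivation needs. They also leave open the exact order of $\rho(R,\beta)$ when $\beta$ grows more slowly than $\log n$, a range in which we have proved only the upper bound $O(n\beta)$ for $\beta\ge1$.
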